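# An Entropy Proof of the Sketching Guarantees for Combinatorial Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the type-I error and power guarantees of Sun, Lu and Liu for their sketching tests of connectivity, colorability and maximum clique. One entropy lemma, which lifts labelings of vertex samples to the whole graph, replaces the separate property testing theorems for colorability and cliques. The connectivity bound and the validity of the bootstrap are also proved directly. For bipartiteness and $K$-colorability we obtain exactly the sample sizes in the original algorithm. The clique guarantee is false at its printed sample size, and we prove it at a polynomial sample size, as the original proof requires.

## 1 Introduction

Many questions about a high dimensional graphical model concern the global shape of its graph. Neykov, Lu and Liu [2] developed tests for such questions, and Sun, Lu and Liu [1] accelerated them by inspecting only a random sketch of the graph. The main result of [1], stated there as Theorems 3.1–3.3, bounds the type-I error and the power of three such tests.

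A proof has to overcome two difficulties. The first is statistical: edges must be certified from data. For this, [1] quotes a lemma of [2] that rests on the high dimensional bootstrap [3]. The second is combinatorial: the sketch must represent the graph. For this, [1] quotes three results from property testing [4, 5]. The proofs in [4] enumerate partitions of a seed set and extend each one. Later proofs use a tree of partial colorings [6], or fingerprints and containers [7, 8, 9]. General subsampling theorems also enumerate seeds [10, 11]. Several of these works obtain a better dependence on the distance parameter than is needed here. All of them design a procedure that generates candidate structures, show that the candidates cover the solutions on the sample, and take a union bound. The problem-specific proofs also treat colorings and cliques by different lemmas.

In this paper we dispense with the procedure, the candidates and the union bound over them. Suppose that many samples have a good labeling. Pick one at random, reveal a few of its labeled vertices, and label every vertex of the graph according to its conditional law. One telescoping sum shows that this labeling is almost good (Lemma B.1). The colorability and clique bounds each follow in a paragraph.

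The ingredients have a history. Telescoping conditional information is the device behind correlation rounding [12, 13] and information-theoretic de Finetti theorems [14, 15]. Spreading the cost of conditioning over coordinates is familiar from [16], and separating the entropy of a variable from that of its value from [17]. To our knowledge, the lifting lemma and its use for these tests are new. Our connectivity argument combines the graph repair of [5], the reciprocal component sizes of [18], and summation over scales as in [19]. Our bootstrap argument specializes the interpolation method of [20, 21] and Nazarov's anti-concentration inequality (see [22]), and we prove both in the form needed. Only textbook facts about entropy, concentration and Gaussian vectors are used without proof.

## 2 Combinatorial Inference via Sketching

We first fix the model and then recall the three tests. Logarithms are natural unless a base is shown.

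Let $X_1,\dots,X_n$ be i.i.d. $N_d(0,\Theta^{-1})$. The graph $G$ on $V=[d]$ joins $j\ne k$ when $\Theta_{jk}\ne0$, and $\beta_{\min}$ is the least $|\Theta_{jk}|$ over its edges. As in [1], for constants $C$ and $L$,
$$\lambda_{\min}(\Theta)\ge 1/C,\qquad \|\Theta\|_1\le L,\qquad \max_j\|\Theta_j\|_0\le s,\qquad \frac{\log^7(dn)+s^2\log^4(dn)}{n}\to0. \tag{2.1}$$
Here $\Theta_j$ is the $j$-th column and $\|\cdot\|_1$ is the largest column $\ell_1$ norm. Following [2], we let $d\to\infty$; Remark A.2 covers bounded $d$. We write $A\lesssim B$ if $A$ is at most a constant times $B$ with probability tending to one.

Put $r_n=\sqrt{\log d/n}$ and $\widehat\Sigma=n^{-1}\sum_iX_iX_i^\top$. The initial estimator satisfies condition (A.1) of [1]:
$$\|\widehat\Theta-\Theta\|_{\max}\lesssim r_n,\qquad \|\widehat\Theta-\Theta\|_1\lesssim sr_n,\qquad \|\widehat\Sigma\widehat\Theta-I\|_{\max}\lesssim r_n. \tag{2.2}$$
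For a nonempty set $E$ of pairs and i.i.d. standard normal multipliers $\psi_i$, define
$$\widehat\Theta^d_{jk}=\widehat\Theta_{jk}-\frac{\widehat\Theta_j^\top(\widehat\Sigma\widehat\Theta_k-e_k)}{\widehat\Theta_j^\top\widehat\Sigma_j},\qquad T_E=\max_{(j,k)\in E}\sqrt n\,|\widehat\Theta^d_{jk}-\Theta_{jk}|,$$
$$T_E^B=\max_{(j,k)\in E}\Big|\frac1{\sqrt n}\sum_i\psi_i\,\widehat\Theta_j^\top(X_iX_i^\top\widehat\Theta_k-e_k)\Big|.$$
Let $c(\alpha,E)$ be the $(1-\alpha)$ quantile of $T_E^B$ given the data. The following lemma is proved in Section A.

**Lemma 2.1.** Assume (2.1) and (2.2), and fix $\alpha\in(0,1)$. Then $\|\widehat\Theta^d-\Theta\|_{\max}\lesssim r_n$. Uniformly in $E$, we have $c(\alpha,E)\lesssim\sqrt{\log d}$ and $\mathbb P(T_E>c(\alpha,E))\le\alpha+o(1)$.

**Remark 2.2.** The edge tests are two-sided, so we put the absolute value inside the maximum in $T_E^B$. The supplement of [1] prints it outside. By symmetry, that quantile lies between $c(2\alpha,E)$ and $c(\alpha,E)$, so using it would only replace $\alpha_1$ by $2\alpha_1$ in the type-I bounds below.

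### 2.1 Fast Connectivity Test

Let $s\ge2$. The distance between two graphs of degree at most $s$ is the number of differing entries in their incidence lists, divided by $sd$. The hypotheses are
$$H_0:\ G\text{ is at distance at least }\epsilon\text{ from all connected such graphs},\qquad H_1:\ G\text{ is connected}.$$

**Algorithm 1.** Let $\ell=\min\{\lceil\log_2(8/(\epsilon s))\rceil,d\}$. For $i=1,\dots,\ell$, sample a set of $\min\{\lceil M2^{-i}\rceil,d\}$ vertices. From each, run a breadth-first search for up to $2^i$ vertices, moving from $j$ to $k$ when $|\widehat\Theta^d_{jk}|\ge\tau_n$. Output ACCEPT if some search is exhausted with fewer than $\min\{2^i,d\}$ vertices. Otherwise output REJECT.

For level $\alpha$, the proof in [1] prescribes $M=16\log(1/\alpha)\log_2(8/(\epsilon s))/(\epsilon s)$. The printed algorithm has $32$ in place of $16\log(1/\alpha)$.

### 2.2 Fast Bipartiteness/K-colorability Test

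For the remaining tests, $G$ is *$\epsilon$-far* from a property if at least $\epsilon d^2$ edges must be changed to obtain it. Set $\alpha_1=\delta=\alpha/2$. Given $m$, let $S$ be a uniform $m$-subset of $V$ and let $E_S$ be its set of pairs. The sketch $G_S$ consists of the pairs in $E_S$ with $\sqrt n|\widehat\Theta^d_{jk}|>c(\alpha_1,E_S)$.

Write $G[S]$ for the true induced subgraph. Since $S$ is independent of the data, Lemma 2.1 gives, for a large constant $C'$,
$$\mathbb P(G_S\subseteq G[S])\ge1-\alpha_1-o(1), \tag{2.3}$$
$$\mathbb P(G_S\supseteq G[S])\to1\quad\text{if }\beta_{\min}\ge C'r_n. \tag{2.4}$$
For $K\ge2$, the hypotheses are
$$H_0:\ G\text{ is }K\text{-colorable},\qquad H_1:\ G\text{ is }\epsilon\text{-far from }K\text{-colorable}.$$

**Algorithm 2.** Take $m=\min\{\lceil\log(1/(\epsilon\delta))/\epsilon^2\rceil,d\}$ for bipartiteness, or $m=\min\{\lceil K^2\log(K/\delta)/\epsilon^3\rceil,d\}$ for $K$-colorability. Output REJECT exactly when $G_S$ is not $K$-colorable.

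### 2.3 Fast Max Clique Test

Let $\omega$ denote the clique number. The hypotheses are
$$H_0:\ G\text{ is }\epsilon\text{-far from having }\omega(G)\ge\rho d,\qquad H_1:\ \omega(G)\ge\rho d.$$
We take $\rho d$ to be an integer, since rounding it up changes neither hypothesis. Define
$$m_0(K,\eta,\delta)=\Big(1+\frac{\log K}{\eta}\Big)^2+\frac{3\log(1/\delta)}{\eta}.$$

**Algorithm 3.** Take any $m$ with $\min\{m_0(2,\epsilon^2/32,\delta),d\}\le m\le d$. Output REJECT exactly when $\omega(G_S)\ge(\rho-\epsilon/2)m$.

**Remark 2.3.** The algorithm in [1] prints $m=\min\{\lceil20\log(5/\delta)/\epsilon\rceil,d\}$, but its proof invokes a result for samples of size $\mathrm{poly}(\epsilon^{-1}\log(1/\delta))$. Both claimed bounds fail at the printed size (Remark E.1), so a correction is unavoidable. Our size is $O(\epsilon^{-4}+\epsilon^{-2}\log(1/\delta))$, which has the same power of $\epsilon$ as the bound of [4].

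## 3 Statistical Property

The theorems are numbered as in [1]. The level $\alpha$ is fixed, while $\epsilon$, $K$ and $\rho$ may vary with $n$.

**Theorem 3.1.** Let $M\ge8\log(1/\alpha)/(\epsilon s)$, and suppose $\mathbb P(\|\widehat\Theta^d-\Theta\|_{\max}<\tau_n)\to1$. Then Algorithm 1 satisfies
$$\limsup_n\mathbb P(\text{REJECT}\mid H_0)\le\alpha.$$
If $\beta_{\min}\ge2\tau_n$, its power tends to one.

By Lemma 2.1, a large multiple of $\sqrt{\log d/n}$ is a valid $\tau_n$, which gives the signal condition of [1]. The proof shows that $H_0$ forces $\epsilon s\le4$. Hence the $M$ prescribed in [1] always qualifies, and the printed one qualifies for every $\alpha\ge e^{-4}$.

**Theorem 3.2.** Under (2.1) and (2.2), Algorithm 2 satisfies
$$\limsup_n\mathbb P(\text{REJECT}\mid H_0)\le\alpha_1.$$
If $\beta_{\min}\ge C'\sqrt{\log d/n}$ for a large constant $C'$, then $\liminf_n\mathbb P(\text{REJECT}\mid H_1)\ge1-\delta$.

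In the clique test, sampling contributes to the type-I error as well.

**Theorem 3.3.** Under (2.1) and (2.2), Algorithm 3 satisfies
$$\limsup_n\mathbb P(\text{REJECT}\mid H_0)\le\alpha_1+\delta.$$
If $\beta_{\min}\ge C'\sqrt{\log d/n}$ for a large constant $C'$, then $\liminf_n\mathbb P(\text{REJECT}\mid H_1)\ge1-\delta$.

Both power bounds imply the bound $(1-\alpha_1)(1-\delta)$ stated in [1].

# Supplement

Section A treats the bootstrap and Section B proves the lifting lemma. They can be read independently. Sections C–E deduce the theorems.

## A Quantile Estimation for Graphical Models

Put $\lambda=\log(dn)$. One comparison serves for both the statistic and its bootstrap version.

**Lemma A.1.** Let $Z\sim N(0,\Gamma)$ have $N\le d^2$ coordinates, with variances at least a constant $\sigma^2>0$. Suppose that a random vector $U$ and a random matrix $A$ satisfy
$$\mathbb E[U_af(U)]=\sum_b\mathbb E[A_{ab}\,\partial_bf(U)] \tag{A.1}$$
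for all $a$ and all smooth bounded $f$ with bounded derivatives. If $\mathbb E\|A-\Gamma\|_{\max}=o(\lambda^{-3})$ and $T=\|U\|_\infty+o_P(1/\lambda)$, then
$$\sup_t|\mathbb P(T\le t)-\mathbb P(\|Z\|_\infty\le t)|\to0.$$

*Proof.* Let $\gamma=\lambda\log(2N)$ and $\Phi(w)=\gamma^{-1}\log\sum_a(e^{\gamma w_a}+e^{-\gamma w_a})$. Then
$$0\le\Phi(w)-\|w\|_\infty\le1/\lambda,\qquad\sum_a|\partial_a\Phi|\le1,\qquad\sum_{a,b}|\partial_{ab}\Phi|\le2\gamma.$$
Fix a smooth $g$ that decreases from $1$ on $(-\infty,1]$ to $0$ on $[2,\infty)$, and set $f=g(\lambda(\Phi-t))$. Then $f$ lies between the indicators of $\{\|w\|_\infty\le t\}$ and $\{\|w\|_\infty\le t+2/\lambda\}$, and $\sum_{a,b}|\partial_{ab}f|=O(\lambda^3)$.

Take $Z$ independent of $(U,A)$, and put $U_\theta=\sqrt\theta\,U+\sqrt{1-\theta}\,Z$. By (A.1) and Gaussian integration by parts, uniformly in $t$,
$$\mathbb Ef(U)-\mathbb Ef(Z)=\frac12\int_0^1\sum_{a,b}\mathbb E\big[(A-\Gamma)_{ab}\,\partial_{ab}f(U_\theta)\big]\,d\theta=o(1).$$
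It remains to show that $\sup_t\mathbb P(t<\|Z\|_\infty\le t+3/\lambda)\to0$.

Write the $2N$ signed coordinates of $Z$ as $\sigma_a\langle u_a,y\rangle$, with $y$ standard Gaussian and $u_a$ unit vectors. The event in question implies $0<R\le h$, where $R=\max_a(\langle u_a,y\rangle-t/\sigma_a)$ and $h=3/(\sigma\lambda)$. Put $B=2\sqrt\lambda$. Let $D_a$ be the set of $y$ for which $0<R\le h$, the first maximizer is $a$, and $\langle u_a,y\rangle\le B$.

Translating $D_a$ by $khu_a$, for an integer $k\ge0$, keeps the first maximizer and raises $R$ by $kh$. These translates are therefore disjoint over all $(a,k)$. For $kh\le1/B$, translation multiplies the Gaussian density by at least $e^{-3/2}$. Hence $\sum_a\mathbb P(D_a)\le e^{3/2}Bh$, and
$$\mathbb P(0<R\le h)\le e^{3/2}Bh+2Ne^{-B^2/2}\to0.\qquad\square$$

**Proof of Lemma 2.1.** We allow an arbitrary sequence of sets $E$, which gives uniformity. Put
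$$Y_i=\Theta X_i\sim N(0,\Theta),\qquad \xi_i=Y_iY_i^\top-\Theta,\qquad W=n^{-1/2}\sum_i\xi_i,\qquad\Delta=\widehat\Theta-\Theta.$$
Let $Z$ be centered Gaussian, indexed by $E$, with the covariance of $\xi_1$, namely $\Gamma_{jk,uv}=\Theta_{ju}\Theta_{kv}+\Theta_{jv}\Theta_{ku}$. Its variances lie in $[C^{-2},2L^2]$.

We use Bernstein's inequality in the following form. An average of $n$ i.i.d. centered variables of variance $O(1)$, bounded by $b$, is $O(\sqrt{x/n}+bx/n)$ with probability at least $1-2e^{-x}$. The same holds with $b=O(1)$ for centered products of two jointly Gaussian variables of mean zero and bounded variance. In particular,
$$\|\widehat\Sigma\Theta-I\|_{\max}\lesssim r_n,\qquad\|W\|_{\max}\lesssim\sqrt{\log d},\qquad\mathbb E\|W\|_{\max}=O(\sqrt{\log d}).$$

*The statistic.* The numerator in $\widehat\Theta^d_{jk}$ equals
$$\Delta_{jk}+W_{jk}/\sqrt n+(\widehat\Sigma\widehat\Theta_j-e_j)^\top\Delta_k+\Delta_j^\top(\widehat\Sigma\Theta_k-e_k).$$
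By (2.2), the last two terms are $\lesssim sr_n^2$ in absolute value, and the denominator differs from $1$ by $\lesssim r_n$, uniformly in $j,k$. Thus
$$\|\sqrt n(\widehat\Theta^d-\Theta)+W\|_{\max}\lesssim s\log d/\sqrt n=o(1/\lambda).$$
This proves the first claim. Integrating by parts in the factor $Y_{ij}$ of $Y_{ij}Y_{ik}$ shows that $(W_{jk})_{(j,k)\in E}$ satisfies (A.1) with
$$A_{jk,uv}=\Gamma_{jk,uv}+(\Theta_{ju}W_{kv}+\Theta_{jv}W_{ku})/\sqrt n.$$
Here $\mathbb E\|A-\Gamma\|_{\max}=O(r_n)=o(\lambda^{-3})$ by (2.1). So Lemma A.1 applies to $T_E$.

*The bootstrap.* Given the data, $U=n^{-1/2}\sum_i\psi_i\xi_i$, restricted to $E$, is Gaussian. It satisfies (A.1) with $A_{ab}=n^{-1}\sum_i\xi_{ia}\xi_{ib}$. Replace the $i$-th summand of $A$ by zero when $\|Y_i\|_\infty$ exceeds a large multiple of $\sqrt\lambda$. With probability tending to one this changes nothing, and by Cauchy–Schwarz it changes the means by $O(1/n)$. The truncated summands are $O(\lambda^2)$ and have variance $O(1)$, so Bernstein's inequality gives
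$$\|A-\Gamma\|_{\max}\lesssim\sqrt{\lambda/n}+\lambda^3/n=o(\lambda^{-3}).$$

In $T_E^B$, the coefficient $\xi_{i,jk}$ is replaced by $\widehat\xi_{i,jk}=\widehat Y_{ij}\widehat Y_{ik}-\widehat\Theta_{kj}$, where $\widehat Y_{ij}=\widehat\Theta_j^\top X_i$. We have $\max_{i,j}(|Y_{ij}|+|\widehat Y_{ij}|)\lesssim\sqrt\lambda$ and
$$\frac1n\sum_i(\widehat Y_{ij}-Y_{ij})^2=\Delta_j^\top\widehat\Sigma\Delta_j\le\|\Delta\|_1\|\widehat\Sigma\Delta\|_{\max}\lesssim sr_n^2.$$
Hence the conditionally Gaussian errors $n^{-1/2}\sum_i\psi_i(\widehat\xi_{i,jk}-\xi_{i,jk})$ have variances $\lesssim s\lambda^2/n=o(n^{-1/2})$. Their largest absolute value has conditional mean $o(\sqrt\lambda\,n^{-1/4})=o(1/\lambda)$. So Lemma A.1 applies conditionally to $T_E^B$, on data events of probability tending to one.

*The quantile.* For small $\zeta>0$, choose $t_\pm$ with $\mathbb P(\|Z\|_\infty>t_\pm)=\alpha\mp\zeta$. The bootstrap comparison gives $t_-\le c(\alpha,E)\le t_+=O(\sqrt{\log d})$ with probability tending to one. The comparison for $T_E$ then gives $\mathbb P(T_E>c(\alpha,E))\le\alpha+\zeta+o(1)$. Let $\zeta\to0$. $\square$

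**Remark A.2.** For bounded $d$, read $\lesssim$ as $O_P$. The proof is unchanged, and so is (2.3). For $C'$ large in terms of $\alpha$, the event in (2.4) has probability at least $1-\alpha_1-o(1)$ given any $S$. Theorems 3.2 and 3.3 then hold with the original power bound $(1-\alpha_1)(1-\delta)$. The proof of Theorem 3.1 does not use $d\to\infty$.

## B Auxiliary Lemma

Declare an arbitrary collection of pairs $\{(u,a),(v,b)\}$, with $u\ne v$ in $V$ and $a,b\in[K]$, to be *conflicts*. A labeling contains such a conflict if it gives $u$ the label $a$ and $v$ the label $b$. We write $H$ for entropy and $D$ for relative entropy.

**Lemma B.1 (Lifting).** Let $K\ge2$, $\eta>0$, $0<\delta<1$ and $m_0(K,\eta,\delta)\le m\le d$. Let $\mathcal A$ contain at least a $\delta$ fraction of the $m$-subsets of $V$. Suppose that each $S\in\mathcal A$ has a labeling $\phi_S:S\to[K]$ with no conflict. Then there is a random labeling $\chi:V\to[K]$ such that
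$$\mathbb E[\text{number of conflicts of }\chi]<\eta d^2,\qquad \mathbb E\frac{|\chi^{-1}(1)|}{d}\ge\min_{S\in\mathcal A}\frac{|\phi_S^{-1}(1)|}{m}-\sqrt{\eta/2}.$$

*Proof.* Let $r=\lceil(\log K)/\eta\rceil$. The assumption on $m$ gives $m>r$ and
$$\frac{r\log K+3\log(1/\delta)}{m-r}<\eta. \tag{B.1}$$
Draw $x_1,\dots,x_m$ independently and uniformly from $V$, and let $S$ be a uniform $m$-set containing them. By symmetry, $S$ is uniform, and given $S$ each $x_i$ is uniform on $S$. From now on condition on $S\in\mathcal A$, and put $z_i=(x_i,\phi_S(x_i))$. The sequence $(z_i)$ is exchangeable.

*Unrevealed vertices stay almost uniform.* Each value of $(x_1,\dots,x_m)$ has probability at most $d^{-m}/\delta$. By the chain rule and subadditivity, for $0\le j\le r$,
$$m\log d-\log(1/\delta)\le H(x_1,\dots,x_m)\le j\log(dK)+(m-j)H(x_{j+1}\mid z_{\le j}).$$
Therefore
$$b_j:=\log d-H(x_{j+1}\mid z_{\le j})\le\frac{j\log K+\log(1/\delta)}{m-r}<\eta. \tag{B.2}$$

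*The telescoping sum.* For $0\le j<r$, condition on $z_{\le j}$. Let $\nu_j$ be the law of $z_{j+1}$ and let $P_j$ be the law of $(z_{j+1},z_{j+2})$. Make the vertex marginal uniform by setting $Q_j(v,a)=\nu_j(a\mid v)/d$, where $\nu_j(\cdot\mid v)$ is arbitrary if $v$ has probability zero. Then $\mathbb E\,D(\nu_j\|Q_j)=b_j$. With $h_j=H(z_{j+1}\mid z_{\le j})$, exchangeability gives
$$\mathbb E\,D(P_j\|Q_j^{\otimes2})=\mathbb E\,D(P_j\|\nu_j^{\otimes2})+2b_j=h_j-h_{j+1}+2b_j.$$
We have $h_0\le\log(dK)$ and $h_r\ge\log d-b_r$. By (B.2) and (B.1), the sum over $j<r$ is at most
$$\log K+b_r+2\sum_{j<r}b_j\le\log K+\frac{r^2\log K+(2r+1)\log(1/\delta)}{m-r}<2r\eta.$$
So we may fix $j<r$ with $\mathbb E\,D(P_j\|Q_j^{\otimes2})<2\eta$.

*The labeling.* Draw $z_{\le j}$, and then draw each $\chi(v)$ independently from $\nu_j(\cdot\mid v)$. Let $F$ be the set of ordered conflicts. Since $P_j(F)=0$,
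$$Q_j^{\otimes2}(F)\le-\log\big(1-Q_j^{\otimes2}(F)\big)\le D(P_j\|Q_j^{\otimes2}).$$
Thus $\chi$ has $\frac{d^2}2\,\mathbb E\,Q_j^{\otimes2}(F)<\eta d^2$ conflicts on average.

Finally, Pinsker's inequality bounds total variation distance by $\sqrt{D/2}$. Together with Jensen's inequality, it shows that the expected probabilities of label $1$ under $Q_j$ and $\nu_j$ differ by at most $\sqrt{b_j/2}<\sqrt{\eta/2}$. These expected probabilities are $\mathbb E|\chi^{-1}(1)|/d$ and $\mathbb E|\phi_S^{-1}(1)|/m$. $\square$

## C Proof of Theorem 3.1

Condition on data with $\|\widehat\Theta^d-\Theta\|_{\max}<\tau_n$, so that the searches use only true edges.

**Type-I Error:** Let $G$ have $\kappa\ge2$ components. Delete a cycle edge from each component that has a cycle. Every component then has room for two more edge ends, because a tree has two leaves or is a single vertex. Join the components in a path. This changes fewer than $2\kappa$ edges and at most $4\kappa$ list entries, so $\kappa/d\ge\epsilon s/4$. In particular, $\epsilon s\le4$ and
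$$2^{-\ell}\le\max\{\epsilon s/8,2^{-d}\}\le\kappa/(2d).$$

Let $t_v$ be the size of the component of $v$, and let $q_i$ be the fraction of vertices with $t_v<2^i$. Since $\sum_{i\ge1}2^{-i}\mathbf 1\{t_v<2^i\}\ge1/t_v$ and $\sum_v1/t_v=\kappa$,
$$\sum_{i=1}^\ell2^{-i}q_i\ge\frac\kappa d-2^{-\ell}\ge\frac{\epsilon s}8.$$
The algorithm accepts if some round $i$ samples a vertex with $t_v<2^i$. Round $i$ fails to do so with probability at most $\exp(-M2^{-i}q_i)$, including when it samples all of $V$. So the algorithm rejects with probability at most $e^{-M\epsilon s/8}\le\alpha$.

**Power:** If $\beta_{\min}\ge2\tau_n$, every true edge is available to the searches. In a connected graph no search is exhausted before it reaches all $d$ vertices, so the algorithm rejects. $\square$

## D Proof of Theorem 3.2

**Type-I Error:** Subgraphs of a $K$-colorable graph are $K$-colorable, so (2.3) gives the bound.

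**Power:** By (2.4), it suffices to show that $G[S]$ is $K$-colorable with probability less than $\delta$. This is clear if $m=d$, so let $m<d$.

A uniformly random coloring has at most $d^2/4$ monochromatic edges on average, so $\epsilon\le1/4$. It follows that $m\ge m_0(K,\epsilon,\delta)$. Indeed, $3/\epsilon\le1/\epsilon^2$ handles the term in $\log(1/\delta)$. For the other term, use $(\epsilon+\log2)^2<1<\log(1/\epsilon)$ for bipartiteness, and $(\epsilon+\log K)^2\le K^2\le K^2(\log K)/\epsilon$ in general.

If the probability were at least $\delta$, we could apply Lemma B.1 with $\eta=\epsilon$ and with monochromatic edges as conflicts. Some coloring of $G$ would have fewer than $\epsilon d^2$ monochromatic edges, contradicting $H_1$. $\square$

## E Proof of Theorem 3.3

**Type-I Error:** By (2.3), it suffices to show that $\omega(G[S])\ge(\rho-\epsilon/2)m$ with probability less than $\delta$.

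For $U\subseteq V$, let $\mu(U)$ be the number of non-edges inside $U$, divided by $d^2$. We can complete $U$ to a clique and then enlarge it at a cost of at most $d$ edges per new vertex. So $H_0$ gives
$$\epsilon\le\mu(U)+(\rho-|U|/d)_+.$$
In particular $\rho\ge\epsilon$, and every clique has at most $(\rho-\epsilon)d$ vertices, which settles the case $m=d$. Moreover, every $U$ satisfies $|U|/d\le\rho-3\epsilon/4$ or $\mu(U)\ge\epsilon/4$. In both cases
$$|U|/d\le\rho-3\epsilon/4+4\mu(U)/\epsilon. \tag{E.1}$$

Suppose that $m<d$ and the probability is at least $\delta$. In each such sample, give label $1$ to a largest clique and label $2$ to the rest. Call a non-adjacent pair a conflict if both its labels are $1$. Lemma B.1 with $\eta=\epsilon^2/32$ yields a random set $U=\chi^{-1}(1)$ with
$$\mathbb E\mu(U)<\epsilon^2/32,\qquad\mathbb E|U|/d\ge\rho-5\epsilon/8.$$
Taking expectations in (E.1) gives $\mathbb E|U|/d<\rho-5\epsilon/8$, a contradiction.

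**Power:** Fix a clique of size $\rho d$. If $m=d$, the sample contains it. Otherwise use Hoeffding's inequality: the mean of $m$ draws without replacement from a population in $[0,1]$ falls $t$ below its expectation with probability at most $e^{-2mt^2}$. So $S$ contains fewer than $(\rho-\epsilon/2)m$ clique vertices with probability at most $e^{-m\epsilon^2/2}\le\delta$. Now apply (2.4). $\square$

**Remark E.1 (The printed sample size fails).** Let $G$ be a clique on $d/2$ vertices together with $d/2$ isolated vertices, and let $A_G$ be its adjacency matrix. Take $\Theta=I+A_G/d$ and $d\asymp n^{1/4}$. Then (2.1) and the signal condition hold, so $G_S=G[S]$ with probability at least $1-\alpha_1-o(1)$. This graph satisfies $H_1$ for $\rho=1/2$ and $H_0$ for $\rho=1/2+2\epsilon$.

Let $m=\lceil20\log(5/\delta)/\epsilon\rceil$. As $n\to\infty$, the number of sampled clique vertices converges in law to $\mathrm{Bin}(m,1/2)$. As $\epsilon\to0$ with $\delta$ fixed, $m\to\infty$ while both rejection thresholds are $m/2+O(1)$. Each is therefore reached with probability tending to $1/2$. For $\alpha=0.05$ and a small fixed $\epsilon$, the limiting type-I error exceeds $0.4$ and the limiting power is below $0.6$.
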